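\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp GMRES Bounds for Block-Preconditioned Saddle-Point Systems When the Skew-Symmetric Part Is Not Small}
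\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider saddle-point systems with a positive real leading block, a zero trailing block, and a bounded constraint block that satisfies an inf-sup condition. Chen and Greif proved dimension-independent GMRES convergence, in natural weighted norms, for block-diagonal and block-triangular preconditioners whose preconditioned field of values contains the origin. They required the relative size $\eta$ of the skew-symmetric part to be small. We remove this requirement. For exact solves with the leading block, we determine the worst-case convergence factor for every $\eta>0$. For inexact solves, given by a fixed linear operator of relative accuracy $\delta$, we show that the worst-case iteration count keeps the same order if $\delta\le\max\{(1+\eta^2)^{-1/2},(2+2C_1)^{-1}\}$. Here $C_1$ bounds the constraint block, and the constants depend only on $C_1$ and on an upper bound for $\delta$ that is less than one. This tolerance is optimal within an absolute factor, and asymptotically exact as $C_1\to\infty$. All lower bounds refer to the worst case over the class of systems.
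\end{abstract}

{\bf Keywords.} field of values; nonsymmetric saddle-point systems; GMRES convergence; inexact block preconditioner; Green's function

\section{Introduction}

Many convergence estimates for GMRES \cite{SS} start from the following set.

\begin{definition}
The field of values (FOV) of a square matrix $A$ is $W(A)=\{\xx^*A\xx:\|\xx\|_2=1\}$. For a symmetric positive definite $H$ we put $\|\xx\|_H=\|H^{1/2}\xx\|_2$, and we use the same symbol for the induced matrix norm.
\end{definition}

Our subject is the real saddle-point matrix and the three preconditioners
\begin{equation}\label{eq:K}
K=\begin{bmatrix}F&B^T\\B&0\end{bmatrix},\quad
M_U=\begin{bmatrix}P&B^T\\0&H_2\end{bmatrix},\quad
M_L=\begin{bmatrix}P&0\\B&H_2\end{bmatrix},\quad
M_D=\begin{bmatrix}P&0\\0&H_2\end{bmatrix}.
\end{equation}
The symmetric part $H_1$ of $F$ is positive definite, $H_2$ is symmetric positive definite, and $P$ equals or approximates $F$. We write $N=F-H_1$ and $H=\diag(H_1,H_2)$.

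\begin{definition}[{\cite{CG}}]
For $\eta>0$ and $C_1\ge C_2>0$, the class $\mathcal K_{\eta,C_1,C_2}$ consists of all $K$, of any dimensions and with their associated $H_2$, such that $\|H_1^{-1/2}NH_1^{-1/2}\|_2\le\eta$ and $H_2^{-1/2}BH_1^{-1/2}$ has full row rank with singular values in $[C_2,C_1]$.
\end{definition}

The FOV of the preconditioned matrices contains the origin, so the classical estimates give no information. Chen and Greif dealt with this by removing a disk from the FOV, following Crouzeix and Greenbaum \cite{CrG}.

\begin{theorem}[{\cite[Theorems 3.12, 3.13 and 3.17]{CG}}]\label{thm:CG}
Let $P=F$ and $\eta<1/2$. Suppose that $\eta$ is also so small that $bc<1$, where $b$ bounds the inverse of the preconditioned matrix and $c=O(\eta)$ bounds its skew-symmetric part. Then GMRES reaches any fixed tolerance in a number of steps that is bounded uniformly over $\mathcal K_{\eta,C_1,C_2}$. This holds in the $H$-norm for $M_U$ or $M_D$ on the left, and in the $H^{-1}$-norm for $M_L$ or $M_D$ on the right.
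\end{theorem}

They extend this to $M_U$ with $\|I-P^{-1}F\|_{H_1}=O(\eta)$, again for small $\eta$, and they identify the smallness of $\eta$ as the limitation of their theory. The recent progress on spectral constants \cite{LS,CrG2} does not remove it, because the obstacle is that the set which remains after the disk is removed can surround the origin.

Several other results are close to ours. Elman and Silvester \cite{ES} gave mesh-independent eigenvalue bounds for block preconditioners with $P=F$. Klawonn and Starke \cite{KS}, Loghin and Wathen \cite{LW}, and recently Henr\'iquez, Lee and Rhebergen \cite{HLR} treat block-triangular preconditioners without a smallness assumption. They choose signs and scalings that move the FOV into the right half-plane, which cannot be done for $M_D$. Southworth, Sivas and Rhebergen \cite{SSR} reduce block-preconditioned GMRES to the preconditioned Schur complement when one block is inverted exactly. For $P=F$, a qualitative version of Theorem~\ref{thm:CG} for all $\eta$ can be assembled from \cite{SSR} and the Schur complement estimates in \cite{ES,LW}, and our upper bounds in that case follow this route. The reduction is not available for $P\ne F$. Nguyen, Cools and Le \cite{NCL} obtain mesh-independent bounds for noncoercive problems under compactness hypotheses, which we do not make.

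To describe our results, set
\begin{equation}\label{eq:param}
\theta=\arctan\eta,\quad
\alpha=\frac{\pi}{2(\pi-\theta)}\in(\tfrac12,1),\quad
\chi=(1+\eta^2)\frac{C_1^2}{C_2^2},\quad
\mu=\max\Big\{\cos\theta,\frac1{2+2C_1}\Big\}.
\end{equation}
In the four settings of Theorem~\ref{thm:CG}, and for every $\eta>0$, we prove the following.
\begin{enumerate}
\item[(i)] For $P=F$, the worst-case convergence factor over the class equals $\rho$ for $M_U$ and $M_L$, and $\sqrt\rho$ for $M_D$. The number $\rho$ is given by the Green's function of an explicit convex set, and $1-\rho$ is of order $\chi^{-\alpha}$ (Lemma~\ref{lem:rho} and Theorems~\ref{thm:tri} and~\ref{thm:diag}).
\item[(ii)] If $P$ has relative accuracy $\delta\le\mu$, the worst-case iteration count for a tolerance $\varepsilon\le1/2$ is $O(\chi^\alpha\log(1/\varepsilon))$, and for $\chi\ge2$ this order is attained. The constant depends only on $C_1$ and on an upper bound $\delta_0<1$ for $\delta$ (Theorem~\ref{thm:inexact}).
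\item[(iii)] The threshold on $\delta\in[0,1)$ for dimension-independent convergence lies between $\mu$ and $38\mu$. It tends to $(1+\eta^2)^{-1/2}$ as $C_1\to\infty$ (Theorem~\ref{thm:stag} and Corollary~\ref{cor:thr}).
\end{enumerate}
We have not found the sharp rates in (i), or the results (ii) and (iii), in the literature.

Section~\ref{sec:gen} develops a convergence criterion that replaces $bc<1$. Section~\ref{sec:sp} proves (i)--(iii). Section~\ref{sec:app} applies them to two flow problems, and Section~\ref{sec:conc} concludes.

\section{An Analysis that Allows Zero in the FOV}\label{sec:gen}

From here on, norms without a subscript are Euclidean. We use the sector
\[
\Sigma=\{z:|\im z|\le\eta\re z\}.
\]

\subsection{Preliminaries}

Let $\mathbf P_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. For a compact set $\Lambda$, let $E_k(\Lambda)=\min_{p\in\mathbf P_k}\max_\Lambda|p|$. We write $g_U(z,z')$ for the Green's function of a domain $U$ in the Riemann sphere, $g_U(z)=g_U(z,\infty)$, and $\Lambda^c$ for the complement of $\Lambda$ in the sphere. The following facts are standard \cite{Ran}.
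\begin{itemize}
\item The Green's function is symmetric, conformally invariant, and increasing in $U$.
\item (Harnack) A positive harmonic function $u$ in $|z-z_0|<R$ satisfies $u(z)\ge\frac{R-|z-z_0|}{R+|z-z_0|}\,u(z_0)$.
\item (Lindel\"of) If $f$ is analytic in $U\ni\infty$, $|f|\le C$, and $f$ vanishes to order $k$ at $\infty$, then $|f|\le Ce^{-kg_U}$.
\item (Bernstein--Walsh) If $\Lambda$ has positive capacity, $\Lambda^c$ is connected and $0\notin\Lambda$, then $E_k(\Lambda)\ge e^{-kg_{\Lambda^c}(0)}$.
\end{itemize}
We also need two results from approximation theory.

\begin{theorem}[{\cite{Bec}}]\label{thm:bec}
Let $\Lambda$ be compact and convex with nonempty interior, with $0\notin\Lambda$ and $W(T)\subseteq\Lambda$. For every $k$ there is $q\in\mathbf P_k$ with $\|q(T)\|\le3e^{-kg_{\Lambda^c}(0)}$.
\end{theorem}

\begin{theorem}[{\cite{RS}; see also \cite{LT}}]\label{thm:rs}
For every compact $\Lambda$ and every $k$, there are finitely many points $\lambda_i\in\Lambda$ and weights $t_i>0$ with $\sum t_i=1$ such that $\min_{p\in\mathbf P_k}\sum t_i|p(\lambda_i)|^2=E_k(\Lambda)^2$.
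\end{theorem}

\subsection{Sufficient Conditions}

Resolvent estimates for Krylov methods are classical \cite{Nev,Emb}. The proof below uses the duality argument of Bernstein--Walsh theory. It is arranged so that the prefactor does not depend on $\|A^{-1}\|$.

\begin{lemma}\label{lem:main}
Let $a,L'>0$, $L\ge1$ and $0<r\le L^{-2}$. There are $c_0,C_0>0$, depending only on $a,L,L',r$, with the following property. Suppose that, for some $\eta>0$ and $b>0$,
\begin{subequations}
\begin{align}
&\|A\|\le a,\qquad \|A^{-1}\|\le b;\label{c1}\\
&\|(A-z)^{-1}\|\le L/\dist(z,-\Sigma)\quad\text{if } 0<|z|\le r\text{ and }\dist(z,-\Sigma)\ge L|z|^{3/2};\label{c2}\\
&\|(A-z)^{-1}\|\le L'\quad\text{on a path in $r\le|z|\le a+2$ from $z=r$ to $|z|=a+2$}.\label{c3}
\end{align}
\end{subequations}
Then the GMRES residuals for $A$ satisfy $\|\rr_k\|\le C_0\exp(-c_0b^{-\alpha}k)\|\rr_0\|$.
\end{lemma}

\begin{proof}
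All constants in this proof depend only on $a,L,L',r$. Put
\[
r_1=\min\{r,(8L)^{-2}\},\qquad \lambda=\min\{1/(36b),\,r_1/40\}.
\]
Since $1/b\le a$, we have $\lambda\ge c_1/b$ for some $c_1\in(0,1]$. We construct a domain $U$ that contains $0$ and $\infty$ and on which the resolvent is $O(1/\lambda)$.

\emph{Step 1: the part inside the sector.} Let $\Theta=\pi-\theta$. For $z=te^{i\varphi}$ with $t\le r_1$ and $|\varphi|\le\Theta$, put $\beta=\Theta-|\varphi|$. Then $\dist(z,-\Sigma)=t\sin\min\{\beta,\pi/2\}$. Define
\[
h(z)=\re\big(z^\alpha+4Lz^{\alpha+1/2}\big)-2\lambda^\alpha
=t^\alpha\Big[\sin(\alpha\beta)-4L\sqrt t\,\sin\big(\tfrac\Theta2-(\alpha+\tfrac12)\beta\big)\Big]-2\lambda^\alpha .
\]
We claim that
\begin{equation}\label{eq:dist}
h(z)\ge0\quad\Longrightarrow\quad\dist(z,-\Sigma)\ge\max\{Lt^{3/2},\lambda/6\}.
\end{equation}
Since $L\sqrt t\le1/8$, we have $h\le\frac32t^\alpha-2\lambda^\alpha$, so $h\ge0$ forces $t\ge\lambda$. If $\beta>\pi/18$, the distance is at least $t/6$, which gives \eqref{eq:dist}. If $\beta\le\pi/18$, the argument of the second sine lies in $[\pi/6,\pi/2]$. Then $h\ge0$ implies $\beta\ge2L\sqrt t+2(\lambda/t)^\alpha\ge2L\sqrt t+2\lambda/t$, and the distance is at least $t\beta/2\ge Lt^{3/2}+\lambda$. This proves the claim.

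On the interval $[9\lambda,r_1)$ we have $h\ge\lambda^\alpha$. Let $V$ be the component of $\{z\notin-\Sigma:|z|<r_1,\ h(z)>0\}$ that contains this interval. By \eqref{c2} and \eqref{eq:dist}, the resolvent is bounded by $6L/\lambda$ on $V$.

\emph{Step 2: the outer part.} Let $\gamma$ be the union of the arc $\{|z|=r_1:\dist(z,-\Sigma)\ge Lr_1^{3/2}\}$, the segment $[r_1,r]$, and the path in \eqref{c3}. It is connected. By \eqref{c2} and \eqref{c3}, the resolvent is bounded on $\gamma$ by a constant $L_1$. Put $t_0=\min\{1/(2L_1),r_1/2\}$ and
\[
U=\{|z|<18\lambda\}\cup V\cup\{\dist(z,\gamma)<t_0\}\cup\{|z|>a+1\}\cup\{\infty\}.
\]
This is a domain. By Neumann series, the resolvent is at most $2b$ on the first set, $2L_1$ on the third, and $1$ on the fourth. Hence $\|(A-z)^{-1}\|\le C/\lambda$ throughout $U$. Moreover, the point $z_*=-19\lambda$ has distance at least $\lambda/6$ from $U$. For $V$ this follows from \eqref{eq:dist}, and the third and fourth sets lie in $|z|\ge r_1/2\ge20\lambda$.

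\emph{Step 3: the Green's function.} At the outer endpoint of $\gamma$ we have $g_U\ge\log\frac{a+2}{a+1}$. A maximal $t_0/4$-separated subset of $\gamma$ has a bounded number of points. Since $\gamma$ is connected, any two of its points are therefore joined by a chain of boundedly many points of $\gamma$, with steps of length at most $t_0/2$. By Harnack's inequality, each step loses at most a factor $3$. Thus $g_U\ge c_2>0$ on $\gamma$.

A boundary point of $V$ either has $h=0$ or, by \eqref{eq:dist}, lies on the arc in $\gamma$, where $h\le2$. The minimum principle gives $g_U\ge c_2h/2$ in $V$. Harnack's inequality in $|z|<18\lambda$ now yields
\begin{equation}\label{eq:g0}
g_U(0)\ge\tfrac13g_U(9\lambda)\ge\tfrac16c_2\lambda^\alpha\ge\tfrac16c_1c_2b^{-\alpha}.
\end{equation}

\emph{Step 4: the residual.} Assume $\rr_k\ne\mathbf 0$ and let
\[
\psi(z)=\frac{\rr_k^*A(A-z)^{-1}\rr_0}{\|\rr_k\|\,\|\rr_0\|}.
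\]
The GMRES residual is orthogonal to $A\rr_0,\dots,A^k\rr_0$, and $\rr_0-\rr_k$ lies in their span. Hence $\psi(0)=\|\rr_k\|/\|\rr_0\|$. Since $A(A-z)^{-1}=-\sum_{j\ge1}A^jz^{-j}$ for large $z$, the function $\psi$ vanishes to order at least $k+1$ at $\infty$. On $U$ we have $|\psi(z)|\le1+C|z|/\lambda$. Using $|z|\le|z-z_*|+19\lambda$ and $\lambda\le6|z-z_*|$, we see that $\psi(z)/(1-z/z_*)$ is bounded on $U$ by a constant $C_0$. Apply Lindel\"of's principle to this function at $z=0$ and use \eqref{eq:g0}.
\end{proof}

\subsection{Scope of the Conditions}

Condition \eqref{c1} alone is insufficient, as the cyclic shift shows. Condition \eqref{c3} keeps the pseudospectrum from surrounding the origin, and \eqref{c2} determines the exponent $\alpha$.

\begin{remark}
Lemma~\ref{lem:main} contains the criterion of \cite[Lemma 2.4]{CG}. Suppose that \eqref{c1} holds, the skew-symmetric part of $A$ has norm at most $c$, and $bc<1$. The resolvent is at most $2b$ on $|z|\le1/(2b)$, so \eqref{c2} holds with $L=1$ and $r=\min\{1,1/(2b)\}$. At $z=iy$ with $y\ge0$, the smallest singular value of $A-z$ is at least $\max\{1/b-y,\,y-c\}\ge(1/b-c)/2$. So \eqref{c3} holds on the path that follows $|z|=r$ to $ir$ and then ascends the imaginary axis.
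\end{remark}

\section{Block-Preconditioned Saddle-Point Matrices}\label{sec:sp}

Fix one of the four settings of Theorem~\ref{thm:CG}, and let $0\le\delta<1$.

\begin{assumption}\label{ass:P}
The matrix $P$ is real and nonsingular. It satisfies $\|I-P^{-1}F\|_{H_1}\le\delta$ for left preconditioning, and $\|I-FP^{-1}\|_{H_1^{-1}}\le\delta$ for right preconditioning.
\end{assumption}

\begin{definition}
$\RR_k(\delta)$ is the supremum of the relative residual of preconditioned GMRES after $k$ steps, measured in the norm of the chosen setting. The supremum is over all $K\in\mathcal K_{\eta,C_1,C_2}$, all $P$ that satisfy Assumption~\ref{ass:P}, and all initial residuals.
\end{definition}

Dimension-independent convergence means that $\RR_k(\delta)\to0$. The function $\RR_k$ is nondecreasing in $\delta$, and $\delta=0$ corresponds to $P=F$.

Multiplying $K$ and the preconditioner by $H^{-1/2}$ on both sides reduces everything to $H=I$ and Euclidean norms. We assume this from now on. Then $F=I+N$ is normal, and
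\[
\|F\|\le\sec\theta,\qquad\|F^{-1}\|\le1,\qquad C_2\|\pp\|\le\|B^*\pp\|\le C_1\|\pp\|.
\]
A right-preconditioned matrix is the transpose of a left-preconditioned matrix for the data $(F^T,B,P^T)$. Our upper bounds use only norms of resolvents and polynomials of the matrix, and our lower bounds use only its eigenvalues. It therefore suffices to consider left preconditioning:
\begin{equation}\label{eq:A}
A=\begin{bmatrix}P&\sigma B^*\\0&I\end{bmatrix}^{-1}K
=\begin{bmatrix}P^{-1}F(I-\sigma YB)&P^{-1}FY\\B&0\end{bmatrix},\qquad Y=F^{-1}B^*,
\end{equation}
with $\sigma=1$ for $M_U$ and $\sigma=0$ for $M_D$. Note that $\|Y\|\le C_1$. Let $T=BY$ be the Schur complement.

For the lower bounds it is convenient to allow complex data. We call a complex triple $(F,B,P)$ \emph{admissible} if $F-I$ is skew-Hermitian of norm at most $\eta$, $B$ has full row rank and singular values in $[C_2,C_1]$, and $\|I-P^{-1}F\|\le\delta$.

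\begin{lemma}\label{lem:lower}
Let $\Lambda$ be compact. If each $\lambda\in\Lambda$ is an eigenvalue of $A$ for some admissible triple, then $\RR_k(\delta)\ge E_k(\Lambda)$.
\end{lemma}

\begin{proof}
Take $\lambda_i$ and $t_i$ from Theorem~\ref{thm:rs}, and form the direct sum of the corresponding triples. It is admissible, and its matrix $A$ has orthonormal eigenvectors $\vv_i$ for the eigenvalues $\lambda_i$. With $\rr_0=\sum\sqrt{t_i}\,\vv_i$ we get $\|p(A)\rr_0\|\ge E_k(\Lambda)$ for all $p\in\mathbf P_k$.

Now identify $\mathbb C^n$ with $\mathbb R^{2n}$ in each block. This preserves products, norms and the sets of singular values, and it turns adjoints into transposes. The result is a real system in the class for which the same inequality holds for all real $p\in\mathbf P_k$.
\end{proof}

The rates are governed by the compact convex set
\[
\Omega=\{z\in\Sigma:\ \re z\ge C_2^2\cos^2\theta,\ \ |z|^2\le C_1^2\re z\}
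\quad\text{and by}\quad\rho=\exp(-g_{\Omega^c}(0)).
\]
The next lemma is a sharp form of the Schur complement estimates in \cite{ES,LW}.

\begin{lemma}\label{lem:schur}
We have $\re(\pp^*T\pp)=\|Y\pp\|^2$ for all $\pp$, and $W(T)\subseteq\Omega$. Conversely, for each $w\in\Omega$ there is an admissible triple with $P=F$ for which $T$ is the $1\times1$ matrix $w$.
\end{lemma}

\begin{proof}
Let $\|\pp\|=1$ and $\yy=Y\pp$, so that $F\yy=B^*\pp$. Then $z=\pp^*T\pp=\yy^*F^*\yy$ has real part $\|\yy\|^2$, and $|\im z|\le\eta\|\yy\|^2$. Also $C_2\le\|F\yy\|\le\sec\theta\,\|\yy\|$ and $|z|\le\|F\yy\|\|\yy\|\le C_1\|\yy\|$. These are the conditions that define $\Omega$.

For $w\in\Omega$, the intervals $[C_2^2,C_1^2]$ and $[|w|^2/\re w,\ \sec^2\theta\re w]$ have a common point $t$. Thus $\re(w/t)=1/(1+s^2)$ for some $s\in[0,\eta]$, and $|w/t|^2\le\re(w/t)$. It follows that $w/t=\ell/(1+is)+(1-\ell)/(1-is)$ for some $\ell\in[0,1]$. Take $F=\diag(1+is,1-is)$ and $B=\sqrt t\,[\sqrt\ell,\ \sqrt{1-\ell}\,]$.
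\end{proof}

In the following estimate we compare $\Omega$ with a lens, in the spirit of \cite{BGT}.

\begin{lemma}\label{lem:rho}
The factor $\rho$ satisfies
\[
\frac{1-\chi^{-\alpha}}{1+\chi^{-\alpha}}\le\rho\le\exp(-\chi^{-\alpha}/8).
\]
\end{lemma}

\begin{proof}
Rescale so that $C_1=1$, and put $d=1/\chi<1$. The closed lens $\{|\arg\frac{z-d}{1-z}|\le\theta\}$ lies in $d+\Sigma$ and in the disk with diameter $[d,1]$, hence in $\Omega$. The function $(\frac{z-d}{z-1})^\alpha$ maps its complement onto the right half-plane, and it sends $0$ to $d^\alpha$ and $\infty$ to $1$. Therefore $g_{\Omega^c}(0)\le\log\frac{1+d^\alpha}{1-d^\alpha}$, which is the lower bound on $\rho$.

Write $g=g_{\Omega^c}$. The function $v\mapsto g(1/v,0)$ is positive and harmonic in $|v+\frac13|<\frac43$, because $\re(1/z)\ge1$ on $\Omega$. The function $g(\cdot,-3)$ is positive and harmonic in $|z+d|<2d$. Two applications of Harnack's inequality, followed by comparison with $\mathbb C\setminus\Sigma$, give
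\[
g(0,\infty)\ge\tfrac35\,g(0,-3)\ge\tfrac15\,g(-d,-3)
\ge\tfrac15\log\frac{3^\alpha+d^\alpha}{3^\alpha-d^\alpha}\ge\tfrac2{15}d^\alpha .\qedhere
\]
\end{proof}

\subsection{Block-Triangular Preconditioners}

In this subsection and the next, $P=F$. The factorizations used for the upper bounds are those of \cite{SSR}; see also \cite{FRSW} for the block-diagonal case.

\begin{theorem}\label{thm:tri}
For $M_U$ on the left and for $M_L$ on the right, and for all $\eta>0$ and $k\ge1$,
\[
\rho^k\le\RR_k(0)\le3(1+C_1^2)\,\rho^{k-1}.
\]
\end{theorem}

\begin{proof}
Let $X=\left[\begin{smallmatrix}-Y\\I\end{smallmatrix}\right]$ and $Z=[-B,\ I]$. From \eqref{eq:A}, $I-A=XZ$ and $AX=-XT$. Hence $q(-A)(I-A)=Xq(T)Z$ for every polynomial $q$, and $\|X\|\|Z\|\le1+C_1^2$. The upper bound follows by taking $q\in\mathbf P_{k-1}$ from Theorem~\ref{thm:bec}, with $\Lambda=\Omega$.

The identity $AX=-XT$ and Lemma~\ref{lem:schur} show that every point of $-\Omega$ is an eigenvalue for some admissible triple. Lemma~\ref{lem:lower} and the Bernstein--Walsh inequality give the lower bound.
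\end{proof}

\subsection{The Block-Diagonal Preconditioner}

\begin{theorem}\label{thm:diag}
For $M_D$ on either side, and for all $\eta>0$ and $k\ge1$,
\[
\rho^{k/2}\le\RR_k(0)\le3(1+C_1)\,\rho^{\lfloor(k-1)/2\rfloor}.
\]
\end{theorem}

\begin{proof}
Here $A^2-A=\diag(YB,T)$, and $q(YB)Y=Yq(T)$. Consequently
\[
q(A^2-A)(I-A)=\begin{bmatrix}0&-Yq(T)\\-q(T)B&q(T)\end{bmatrix},
\]
which has norm at most $(1+C_1)\|q(T)\|$. Apply Theorem~\ref{thm:bec} with degree $\lfloor(k-1)/2\rfloor$.

For the lower bound let $\Lambda=\{z:z^2-z\in\Omega\}$. Given $z\in\Lambda$, choose the triple of Lemma~\ref{lem:schur} with $T=z^2-z$. Then $(Y/(z-1),\,1)$ is an eigenvector of $A$ for the eigenvalue $z$. The set $\Lambda^c$ is connected, and $g_{\Lambda^c}(z)=\frac12g_{\Omega^c}(z^2-z)$. Thus $\RR_k(0)\ge E_k(\Lambda)\ge\rho^{k/2}$.
\end{proof}

\subsection{Inexact Preconditioning}

We now verify the conditions of Lemma~\ref{lem:main} for $\delta\le\delta_0<1$. The notation $\lesssim$ hides constants that depend only on $C_1$ and $\delta_0$. Put $\tau=1-\delta^2$ and $\tau_0=1-\delta_0^2$. By \eqref{eq:A},
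\[
\|A\|\le a:=2(1+C_1)^2.
\]
Applying the identity $\|\tau\vv-\uu\|^2-\delta^2\|\uu\|^2=\tau(\|\vv-\uu\|^2-\delta^2\|\vv\|^2)$ to $\vv=F^{-1}P\uu$ shows that
\begin{equation}\label{eq:E}
\|I-P^{-1}F\|\le\delta\quad\Longleftrightarrow\quad F^{-1}P=(I+E)/\tau\ \text{ with }\|E\|\le\delta .
\end{equation}
For $z\in\mathbb C$ let $\zeta=z/\tau$ and $\omega=1-\sigma z$. Multiply the system $(A-z)(\uu,\pp)=(\ff,\bg)$ by the preconditioner, and then its first block row by $F^{-1}$. It becomes
\begin{equation}\label{eq:sys}
(1-\zeta)\uu+\omega Y\pp=\hh+\zeta E\uu,\qquad B\uu-z\pp=\bg,
\end{equation}
where $\hh=F^{-1}P\ff+\sigma Y\bg$, so that $\|\hh\|\lesssim\|(\ff,\bg)\|$.

For $\zeta\ne1$ and $\omega\ne0$, define
\[
w=\frac{z(\zeta-1)}{\omega},\qquad D=\dist(w,\Omega).
\]
When $D>0$, Lemma~\ref{lem:schur} gives $\|(T-w)^{-1}\|\le1/D$, and we set
\[
Q=Y(T-w)^{-1},\qquad\Pi=I-QB,\qquad\Gamma=\frac{\delta\,|\zeta|\,\|\Pi\|}{|1-\zeta|}.
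\]
Applying $B$ to the first equation of \eqref{eq:sys} and substituting back, we find
\[
\omega(T-w)\pp=B(\hh+\zeta E\uu)-(1-\zeta)\bg,\qquad
\uu=\frac{\Pi(\hh+\zeta E\uu)}{1-\zeta}+Q\bg .
\]
If $\Gamma<1$, it follows that
\begin{equation}\label{eq:up}
\|\uu\|\le\frac1{1-\Gamma}\Big(\frac{\|\Pi\|\|\hh\|}{|1-\zeta|}+\|Q\|\|\bg\|\Big),\qquad
\|\pp\|\le\frac{C_1\|\hh\|+C_1|\zeta|\|\uu\|+|1-\zeta|\|\bg\|}{|\omega|D}.
\end{equation}
In particular, $A-z$ is then nonsingular.

\begin{lemma}\label{lem:QPi}
If $D>0$, then $\|Q\|\le C_1/D$ and $\|Q\|\le D^{-1/2}+|w|^{1/2}/D$. If $\re w<0$, then also
\[
\|Q\|\le\tfrac12|\re w|^{-1/2},\qquad\|\Pi\|\le\sec\theta .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\|Y\|\le C_1$. Let $(T-w)\pp=\bg$ with $\|\bg\|=1$. By Lemma~\ref{lem:schur},
\[
\|Q\bg\|^2=\re(\pp^*T\pp)\le\|\pp\|+(\re w)\|\pp\|^2.
\]
Using $\|\pp\|\le1/D$ gives the second bound. If $\re w<0$, maximizing over $\|\pp\|$ gives the third.

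For the last bound, let $\pp=(T-w)^{-1}B\xx$ and $\vv=\Pi\xx=\xx-Y\pp$. Then $B\vv=-w\pp$ and $F\vv=F\xx-B^*\pp$. Hence $\vv^*F\vv=\vv^*F\xx+\bar w\|\pp\|^2$, and taking real parts yields $\|\vv\|^2\le\|F\|\|\vv\|\|\xx\|$.
\end{proof}

\begin{lemma}[Conditions \eqref{c1} and \eqref{c2}]\label{lem:near}
There are $L\ge1$ and $0<r\le\min\{L^{-2},\tau_0/4\}$, depending only on $C_1$ and $\delta_0$, such that \eqref{c2} holds and $\|A^{-1}\|\le L\chi/C_1^2$.
\end{lemma}

\begin{proof}
For $|z|\le\tau_0/4$ we have $|\zeta|\le1/4$ and $|\omega|\ge3/4$, and hence
\[
|w|\le2|z|,\qquad|w+z|=\frac{|z|\,|\zeta-\sigma z|}{|\omega|}\le\frac{4|z|^2}{3\tau_0}.
\]
Let $s=\dist(-z,\Omega)$, and suppose that $s\ge L_0|z|^{3/2}$ with $L_0\ge3/\tau_0$. Then $D\ge s/2>0$. By Lemma~\ref{lem:QPi},
\[
|z|\|Q\|\le(2/L_0)^{1/2}|z|^{1/4}+3/L_0\le5L_0^{-1/2},\qquad
\Gamma\le\frac4{3\tau_0}\big(|z|+5C_1L_0^{-1/2}\big).
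\]
Fix $L_0$ large and $r_0\le\tau_0/4$ small, so that $\Gamma\le1/2$ whenever also $|z|\le r_0$.

For $\|(\ff,\bg)\|=1$, the first bound in \eqref{eq:up} gives $\|\uu\|\lesssim1+\|Q\|$. Thus $|\zeta|\|\uu\|\lesssim1$ and $\|\uu\|\lesssim1+1/D$. The second bound in \eqref{eq:up} then gives $\|\pp\|\lesssim1/D$. Since $D\le|w|+C_1^2\lesssim1$, we conclude that $\|(A-z)^{-1}\|\le L_2/s$ for some $L_2\lesssim1$.

Take $L=\max\{L_0,L_2\}$ and $r=\min\{r_0,L^{-2}\}$. Condition \eqref{c2} follows from $s\ge\dist(z,-\Sigma)$. At $z=0$ we have $s\ge C_1^2/\chi$, which gives the bound on $A^{-1}$.
\end{proof}

\begin{lemma}[Condition \eqref{c3}]\label{lem:path}
Let $r$ be as in Lemma~\ref{lem:near}. If $\delta\le\mu$, then \eqref{c3} holds with $L'\lesssim1$.
\end{lemma}

\begin{proof}
Write $\zeta=x+iy$. We first show that, for both values of $\sigma$,
\begin{equation}\label{eq:rew}
\re w\le-\tau x(1-x)\qquad\text{whenever }0<x<1 .
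\end{equation}
For $\sigma=0$ we have $-\re w=\tau[x(1-x)+y^2]$. For $\sigma=1$,
\[
-\re w=\tau\,\frac{x(1-x)(1-\tau x)+(1-\tau+\tau x)y^2}{(1-\tau x)^2+\tau^2y^2}.
\]
Since $1-\tau x\ge(1-\tau x)^2$ and $1-\tau+\tau x\ge x\ge\tau^2x(1-x)$, this proves \eqref{eq:rew}.

Let the path run along the real axis from $z=r$ to $z=\tau/4$, and then vertically upward until $|z|=a+2$. On it, $x\le1/4$ and $\tau x\ge r$. Therefore $D\ge3r/4$, $|\omega|\ge3/4$ and $|1-\zeta|\ge3/4$. Also $|\zeta|\le(a+2)/\tau_0$, so
\[
\frac{|\zeta|^2}{|1-\zeta|^2}=1-\frac{1-2x}{|1-\zeta|^2}\le q_0^2:=1-\frac12\Big(1+\frac{a+2}{\tau_0}\Big)^{-2},
\qquad\tfrac13<q_0<1 .
\]
By \eqref{eq:up} and $\|Q\|\le C_1/D$, it remains only to show that $\Gamma\le q_0$ on the path.

If $\delta\le\cos\theta$, then $\delta\|\Pi\|\le1$ by Lemma~\ref{lem:QPi} and \eqref{eq:rew}, and we are done. Otherwise $\delta\le1/(2+2C_1)$, so $\tau\ge3/4$. The same lemma gives
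\[
\|\Pi\|\le m(x):=1+\frac{C_1}{2\sqrt{\tau x(1-x)}},\qquad
\delta\,m(\tfrac14)\le\delta\big(1+\tfrac43C_1\big)\le1 .
\]
This settles the vertical part. On the horizontal part, $\Gamma\le\delta\,m(x)\,x/(1-x)$. The right-hand side increases with $x$, so it is at most $1/3$.
\end{proof}

\begin{theorem}\label{thm:inexact}
Let $\eta>0$ be arbitrary, and let $\delta\le\min\{\mu,\delta_0\}$ with $\delta_0<1$. There are $c_*,C_*>0$, depending only on $C_1$ and $\delta_0$, such that in all four settings
\[
\Big(\frac{1-\chi^{-\alpha}}{1+\chi^{-\alpha}}\Big)^k\le\RR_k(\delta)\le C_*\exp(-c_*\chi^{-\alpha}k)\qquad(k\ge1).
\]
In particular, for $\chi\ge2$ and $\varepsilon\le1/2$, the least $k$ with $\RR_k(\delta)\le\varepsilon$ lies between $\frac13\chi^\alpha\log(1/\varepsilon)$ and $C\chi^\alpha\log(1/\varepsilon)$, where $C$ depends only on $C_1$ and $\delta_0$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:near} and~\ref{lem:path}, Lemma~\ref{lem:main} applies with $b=L\chi/C_1^2$. Since $b^{-\alpha}\ge\min\{1,C_1^2/L\}\chi^{-\alpha}$, the upper bound follows. The lower bound follows from $\RR_k(\delta)\ge\RR_k(0)\ge\rho^k$ and Lemma~\ref{lem:rho}. For the last statement, use $\log\frac{1+t}{1-t}\le3t$ for $0\le t\le2^{-1/2}$.
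\end{proof}

\begin{remark}
Replacing $H_2$ by $C_1^2H_2$ makes $C_1=1$ and leaves $\chi$ unchanged. After this scaling, the tolerance $\delta=1/4$ is allowed for every $\eta$, and the constants in Theorem~\ref{thm:inexact} are absolute.
\end{remark}

\subsection{Sharpness of the Tolerance}

\begin{lemma}\label{lem:circle}
Let $0<\delta<1$, $0<\theta'\le\theta$ and $R\ge2$. Suppose that
\begin{equation}\label{eq:big}
s_0:=\delta-(1+1/R)\cos\theta'>0,\qquad
C_1^2\ge\frac{R^2}{\tau\cos\theta'}\Big(s_0+\frac{(1+1/R)^2}{s_0}\Big).
\end{equation}
Then $\RR_k(\delta)=1$ for all $k$, in all four settings and for every $C_2\le C_1$.
\end{lemma}

\begin{proof}
The circle $|z|=R$ has $E_k=1$, by the maximum principle. By Lemma~\ref{lem:lower}, it suffices to realize each of its points as an eigenvalue. Fix such a point $z$, and put $\xi=1-1/\zeta$ and $\kappa=z\zeta/\omega$. Then $0<|\xi|\le1+1/R$ and $0<|\kappa|\le R^2/\tau$. Let
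\[
F=\begin{bmatrix}1&\tan\theta'\\-\tan\theta'&1\end{bmatrix},\qquad
\ee=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\vv=\begin{bmatrix}\cos\theta'\\\sin\theta'\end{bmatrix}.
\]
The matrix $F$ is $\sec\theta'$ times a rotation, and $F^T\ee=\sec\theta'\,\vv$. For $0<s\le s_0$ define
\[
t=-\xi\cos\theta'+s\bar\kappa/|\kappa|,\qquad E=t\,\vv\ee^T,\qquad P=F(I+E)/\tau .
\]
Since $|t|\le\delta$, \eqref{eq:E} gives $\|I-P^{-1}F\|\le\delta$.

Next let $\yy=\kappa(\xi\ee+t\vv)$ and $\xx=F\yy$. Then $\vv^T\yy=|\kappa|s$ and $\|\yy\|^2=|\kappa|^2(s^2+|\xi|^2\sin^2\theta')$. In particular, $\ee^T\xx=|\kappa|s\sec\theta'>0$. The row vector $B=\xx^*/\sqrt{\ee^T\xx}$ satisfies $B^*B\ee=\xx$ and
\[
\|B\|^2=\frac{|\kappa|}{\cos\theta'}\Big(s+\frac{|\xi|^2\sin^2\theta'}{s}\Big).
\]
This is at most $C_1^2$ at $s=s_0$, and it tends to infinity as $s\to0$. Choose $s$ so that $\|B\|=C_1$. The triple $(F,B,P)$ is then admissible.

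Finally, take $\uu=\ee$ and $\pp=B\ee/z$. Then $\omega Y\pp=\omega\yy/z=(\zeta-1)\ee+\zeta E\ee$. So \eqref{eq:sys} holds with $\hh=\mathbf 0$ and $\bg=\mathbf 0$, and $z$ is an eigenvalue of $A$.
\end{proof}

\begin{theorem}\label{thm:stag}
In all four settings and for every $C_2\le C_1$, we have $\RR_k(\delta)=1$ for all $k$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\cos\theta<\delta<1$, and $C_1$ exceeds a constant that depends only on $\eta$ and $\delta$;
\item[(ii)] $\max\{3\cos\theta,\,9/C_1\}\le\delta\le1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $\theta'=\theta$ and $R$ so large that $s_0>0$. For (ii), take $\cos\theta'=\delta/3$ and $R=2$. Then $s_0=\delta/2$ and $\tau\ge3/4$. The right-hand side of the second inequality in \eqref{eq:big} is at most $8+72/\delta^2\le81/\delta^2\le C_1^2$.
\end{proof}

\begin{corollary}\label{cor:thr}
Let $\delta_*=\sup\{\delta\in[0,1):\RR_k(\delta)\to0\}$. Then $\mu\le\delta_*\le38\mu$. For fixed $\eta$, we have $\delta_*\to(1+\eta^2)^{-1/2}$ as $C_1\to\infty$, uniformly in $C_2$. Moreover, a tolerance $\delta\in[0,1)$ guarantees dimension-independent convergence for all $C_1\ge C_2>0$ if and only if
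\[
\delta^2(1+\eta^2)\le1 .
\]
\end{corollary}

\begin{proof}
Since $\mu<1$, Theorem~\ref{thm:inexact} gives $\RR_k(\mu)\to0$. Together with Theorem~\ref{thm:stag}(i), this proves everything except $\delta_*\le38\mu$. Let $\delta_1=\max\{3\cos\theta,9/C_1\}$. If $\delta_1\le1/2$, then $C_1\ge18$, and Theorem~\ref{thm:stag}(ii) gives $\delta_*\le\delta_1\le19\mu$. Otherwise $\cos\theta>1/6$ or $C_1<18$, so $38\mu>1\ge\delta_*$.
\end{proof}

\section{Applications}\label{sec:app}

We revisit the two examples of \cite[Section 4]{CG}, where the viscosity had to be large.

\subsection{Navier--Stokes Equations}

Consider the Oseen linearization with viscosity $\nu$, homogeneous Dirichlet conditions, and a bounded divergence-free wind $\mathbf b$. Use conforming elements with inf-sup constant at least $\beta_0>0$, and scale the system as in \cite{CG}. Then $H_1$ is the discrete vector Laplacian, and we take for $H_2$ the mass matrix on pressures of mean zero.

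Because $\|\nabla\cdot\vv\|_{L^2}\le\|\nabla\vv\|_{L^2}$ on $H_0^1$, we may take $C_1=1$ and $C_2=\beta_0$. With the Poincar\'e constant $C_P$, we may take $\eta=C_P\|\mathbf b\|_\infty/\nu$. By Theorem~\ref{thm:inexact}, for $\delta\le1/4$ and $\varepsilon\le1/2$, each of the three preconditioners needs at most
\[
C\big[(1+\eta^2)/\beta_0^2\big]^{\alpha}\log(1/\varepsilon)
\]
iterations, where $C$ is absolute. This holds for every mesh size and every $\nu>0$. The count grows as $\nu$ decreases, but the inner tolerance need not be tightened.

\subsection{Stokes--Darcy Equations}

In the formulation of \cite[Section 4.2]{CG}, the skew-symmetric part of $F$ is the interface coupling. The boundedness and inf-sup properties quoted there place the system in a class $\mathcal K_{\eta,C_1,C_2}$ with mesh-independent parameters. Given these properties, Theorems~\ref{thm:tri}, \ref{thm:diag} and~\ref{thm:inexact} yield mesh-independent convergence for each fixed $\nu>0$, with exact solves or with $\delta\le\mu$.

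\section{Concluding Remarks}\label{sec:conc}

For the preconditioners \eqref{eq:K}, the size of the skew-symmetric part affects the rate of GMRES but does not prevent dimension-independent convergence. The real restriction is on the accuracy of the inner solve, whose threshold is of order $\max\{(1+\eta^2)^{-1/2},(1+C_1)^{-1}\}$.

Our lower bounds concern the whole class, and a particular discretization may converge faster. The constants $c_*$ and $C_*$ have not been optimized, and for finite $C_1$ the threshold is determined only within the factor $38$. We have also assumed that $P$ is a fixed linear operator, so variable inner iterations are not covered.

\end{document}
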